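# Certifying Retrained Predictions through Residual Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We certify the range of a linear model's prediction under retraining on every completion of an interval-valued table. Earlier polynomial-time certificates carry no guarantee of tightness. Our main theorem gives a deterministic approximation scheme in arbitrary dimension, with every cell allowed to be uncertain. For ridge and logistic regression with rows in the unit ball and penalty $\lambda$, it finds the extreme prediction to additive error $\varepsilon$, together with a witness table. The running time is $\exp(\widetilde O((\lambda\varepsilon)^{-2}))$ times a fixed polynomial in the input size. Under the Exponential Time Hypothesis, the exponent two is optimal, already for ridge regression. The scheme also covers budgets on edited rows, label flips, deletions and worst-case test loss. With a larger exponent it covers support vector machines. The proof combines a scale-free residual contraction with an exact normal form: every retrained model arises from a table described by one sign and one potential per row and per column.

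## 1 Introduction

Training measurements are often known only up to intervals, because they are missing, rounded or open to tampering. One would like to know how far a prediction could move if the model were retrained on the true table. If a valid bound stays on one side of the decision threshold, the uncertainty is harmless. If some legal table crosses the threshold, the data do not determine the decision.

This is the certain-prediction problem of Karlaš et al. (2020) and a case of dataset multiplicity (Meyer et al., 2023). Those papers give exact algorithms for nearest neighbors and for least squares with uncertain labels. For linear models with uncertain features, polynomial-time methods return outer bounds that may be loose (Hanada et al., 2018; Zhu et al., 2024). Exhaustive search is exponential in the dimension or in the number of uncertain cells. To our knowledge, it has been open whether an arbitrarily tight certificate is computable in polynomial time, even for ridge regression with bounded rows and $\lambda=1$. We show that it is, and we determine the exponent that governs the cost of precision.

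The approach comes from Li (2026), who certifies the training regret of a fixed ridge predictor. There, residuals control retraining through a contraction that ignores feature scale and rank, and a row whose residual is frozen can be moved to a simple position in its box. Predictions require freezing more, since the retrained model must remain optimal. We freeze both the fitted values and the residual-weighted column sums. What remains is a flow problem, solved by one potential per row and per column. Rows and columns then interact only through sums that a small sample approximates. The contraction converts approximate agreement of these sums into an accurate prediction.

## 2 Completion-Relative Predictions

Each of $n$ rows has at most $q$ *options*. An option consists of a bounded box in $\mathbb R^p$, a loss function encoding the label, and a cost. A *legal table* $X$ chooses one option per row, with total cost within a given budget, and a point $x_i$ in each chosen box. We assume that a legal table exists. With $\ell_i$ the chosen losses, put

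$$
\theta_X=\arg\min_\theta\ \frac1n\sum_i\ell_i(x_i^\top\theta)+\frac\lambda2\|\theta\|^2. \tag{1}
$$

One option per row gives an ordinary interval-valued table. A free singleton box and a unit-cost $\ell_\infty$ neighborhood give clean-label poisoning of a limited number of rows. An option with another loss flips a label, and the zero loss deletes a row.

All numerical data are rational, and $0<\lambda,\varepsilon\le1$. Each loss is convex and nonnegative, with $\ell(0)\le1$. Its derivative is $\beta$-Lipschitz, where $\beta\ge1$, and can be evaluated to any precision in polynomial time. The logistic loss and the squared loss $\frac12(a-y)^2$ with $|y|\le1$ allow $\beta=1$. Let $\mathcal E\ge q$ bound the row energy:

$$
\frac1n\sum_i\ \sum_{\text{options }o}\ \max_{x\in\text{box}(i,o)}\|x\|^2\le\mathcal E .
$$

If all boxes lie in the unit ball, we can take $\mathcal E=q$.

For a test point with $\|z\|\le1$, the target is $\Pi^*=\max_X z^\top\theta_X$. A *certificate* is an interval $[L,U]$ containing $\Pi^*$ and a legal table whose prediction is at least $L$. Replacing $z$ by $-z$ gives the other end of the range.

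**Proposition 2.1 (Endpoints and subspaces can both fail).** Take one row $x$ with squared loss, $y=1$ and $\lambda=1$.

1. For $x\in[0,M]$ with $M\ge1$, both endpoints give $\theta_X\le1/M$, while the maximum is $1/2$.
2. For $x\in p^{-1/2}[-1,1]^p$, every subspace $S$ has squared distance at least $\frac14(1-\dim S/p)$ from some retrained model.

Here $\theta_X=x/(1+\|x\|^2)$. The first claim follows at $x=1$, and the second by averaging over the vertices of the box. A dimension-free method therefore cannot rely on a small subspace that approximates all retrained models.

## 3 Prediction Nets beyond Feature Dimension

The main result approximates all attainable predictions on a test set at once. Write $\mathsf s$ for the input size.

**Theorem 3.1 (Dimension-free prediction net).** Let $Z$ be a matrix with $p$ columns and $\|Z\|_F\le1$, and put

$$
N=2+\frac{\beta\mathcal E}{(\lambda\varepsilon)^2}.
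$$

A deterministic algorithm running in time $\exp(O(N\log^3N))\,\mathrm{poly}(\mathsf s)$ outputs a list $\mathcal L$ of legal tables with the following property. For every legal $X$, some $X'\in\mathcal L$ satisfies

$$
\|Z(\theta_X-\theta_{X'})\|\le\varepsilon .
$$

The degree of the polynomial does not depend on $N$.

For $r$ test points in the unit ball, scaling them by $r^{-1/2}$ makes this a bound on root-mean-square prediction error. Sections 4–6 prove the theorem.

**Corollary 3.2 (Tight certificates).** Let $\Psi$ be $1$-Lipschitz and computable in polynomial time. In the same time bound, one can enclose $\max_X\Psi(Z\theta_X)$ in an interval of width $\varepsilon$ and find a legal table attaining at least its lower endpoint.

*Proof.* Compute the list at precision $\varepsilon/2$. Retrain on each listed table accurately enough to bound its value from below within $\varepsilon/2$. Let $L$ be the largest such bound and put $U=L+\varepsilon$. ∎

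Taking $Z=z^\top$ certifies $\Pi^*$. Taking $\Psi$ to be an average of $1$-Lipschitz test losses gives a poisoning attack within $\varepsilon$ of optimal, with a matching upper bound.

**Theorem 3.3 (Optimal exponent).** Consider estimating $\Pi^*$ to additive error $\varepsilon$ for ridge regression with one option per row, boxes in the unit ball and labels in $\{0,1\}$.

1. Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $\exp(O((\lambda\varepsilon)^{-2+\zeta}))\,\mathrm{poly}(\mathsf s)$ for any $\zeta>0$.
2. Unless $\mathrm P=\mathrm{NP}$, no algorithm runs in time $\mathrm{poly}(\mathsf s,1/\lambda,1/\varepsilon)$.

Both statements hold with $\lambda=1$ fixed. Both also hold with $\varepsilon$ fixed to a small absolute constant.

The proof is in Appendix B.

**Two extensions.** For the hinge loss, Theorem 3.1 holds with $N=O(\mathcal E\lambda^{-3}\varepsilon^{-4})$. For ridge regression on an interval-valued table, the scale of the midpoints can be removed from the exponent and replaced by their effective dimension. Appendix A proves both statements.

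### 3.1 Normalization and the Residual Contraction

Choose rationals $R$ and $c$ with $2/\lambda\le R^2\le8/\lambda$ and $\beta/(n\lambda)\le c^2\le4\beta/(n\lambda)$. Put

$$
A=cX,\qquad f_i(a)=\frac{\ell_i(Ra/c)}{n\lambda R^2},\qquad f(a)=\sum_if_i(a_i).
$$

Then $\theta_A:=\theta_X/R$ minimizes $f(A\theta)+\frac12\|\theta\|^2$. Each $f_i'$ is $1$-Lipschitz, and $f(0)\le\frac12$. The target precision becomes $\varepsilon_0=\varepsilon/R$.

Append the rows of $Z$ to $A$, each with a singleton box, zero loss and zero cost. They do not affect $\theta_A$. Through Section 6, $n$ counts these rows too.

Let $C^o_{ij}$ and $H^o_{ij}\ge0$ be the midpoint and half-width of cell $(i,j)$ of $A$ under option $o$, and put $M^o_{ij}=|C^o_{ij}|+H^o_{ij}$. The squares of these numbers sum to at most $4\beta\mathcal E/\lambda+1$. With $K=6\beta\mathcal E/\lambda$, we can therefore choose positive rationals $\rho_i,\rho'_j$ such that

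$$
\rho_i^2\ge\sum_{o,j}(M^o_{ij})^2,\qquad \rho_j'^2\ge\sum_{i,o}(M^o_{ij})^2,\qquad \sum_i\rho_i^2\le K,\qquad\sum_j\rho_j'^2\le K .
$$

Every legal $A$ has $\|A\|_F\le\sqrt K$, and $K/\varepsilon_0^2=O(N)$.

The minimizer, its fitted values and its residuals are characterized by

$$
a_A=A\theta_A,\qquad \alpha_A=-\nabla f(a_A),\qquad\theta_A=A^\top\alpha_A. \tag{2}
$$

A nonnegative function with $1$-Lipschitz derivative satisfies $f_i'^2\le2f_i$. Comparing the objective at $\theta_A$ and at zero gives

$$
\|\theta_A\|^2+\|\alpha_A\|^2\le1. \tag{3}
$$

**Lemma 3.4 (Residual contraction).** For all vectors $\theta$ and $a$, with $\alpha=-\nabla f(a)$,

$$
\|\theta-\theta_A\|\le\|\theta-A^\top\alpha\|+\tfrac12\|A\theta-a\| .
$$

*Proof.* Put $w=\theta-\theta_A$ and $e=\alpha-\alpha_A$. By (2),

$$
r_1:=\theta-A^\top\alpha=w-A^\top e,\qquad r_2:=A\theta-a=Aw-(a-a_A).
$$

Each $f_i'$ is nondecreasing and $1$-Lipschitz, so $-e^\top(a-a_A)\ge\|e\|^2$. The terms containing $A$ cancel in $w^\top r_1+e^\top r_2$, which is therefore at least $\|w\|^2+\|e\|^2$. Hence $\|w\|^2\le\|w\|\|r_1\|+\|r_2\|^2/4$, and the claim follows. ∎

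For squared loss, the factor $\frac12$ is the bound $\|(I+A^\top A)^{-1}A^\top\|_{\rm op}\le\frac12$ used by Li (2026). The absence of a factor $\|A\|_{\rm op}$ is what gives the optimal power of $\lambda$ in Theorem 3.1.

## 4 Exact Table Geometry

Fix the options and drop their superscripts. Let $\operatorname{clip}$ denote projection onto $[-1,1]$. A *potential table* has entries

$$
C_{ij}+H_{ij}\,s_it_j\operatorname{clip}(u_i-v_j),\qquad s_i,t_j\in\{\pm1\},\quad u_i,v_j\in\mathbb R. \tag{4}
$$

Every potential table lies in the boxes.

**Theorem 4.1 (Potential normal form).** For every $A$ in the boxes and all vectors $\theta,\alpha$, some potential table $A'$ satisfies $A'\theta=A\theta$ and $A'^\top\alpha=A^\top\alpha$. In particular, every retrained model is attained by a potential table.

*Proof.* Let $s_i$ and $t_j$ be the signs of $\alpha_i$ and $\theta_j$, with sign $+1$ at zero. Write $A_{ij}=C_{ij}+H_{ij}s_it_j\xi_{ij}$, where $|\xi_{ij}|\le1$.

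First restrict to the rows with $\alpha_i\ne0$ and the columns with $\theta_j\ne0$. Put $W_{ij}=H_{ij}|\alpha_i||\theta_j|$. For these rows and columns, the required equalities say exactly that the matrix $(W_{ij}\xi_{ij})$ keeps its row and column sums. Minimize $\frac12\sum W_{ij}\xi_{ij}'^2$ over $|\xi'_{ij}|\le1$ subject to these sums.

This convex program is feasible and has polyhedral constraints, so Lagrange multipliers $u_i,v_j$ exist. An optimal $\xi'$ minimizes

$$
\sum_{ij}W_{ij}\left[\tfrac12\xi_{ij}'^2-(u_i-v_j)\xi'_{ij}\right]
$$

over the cube. Thus $\xi'_{ij}=\operatorname{clip}(u_i-v_j)$ whenever $H_{ij}>0$. Entries with $H_{ij}=0$ satisfy (4) automatically.

A row with $\alpha_i=0$ does not enter $A'^\top\alpha$. Its own equality prescribes the value of

$$
\sum_{j:\,\theta_j\ne0}H_{ij}|\theta_j|\operatorname{clip}(u_i-v_j).
$$

As $u_i$ varies, this continuous function covers the whole interval with endpoints $\pm\sum_jH_{ij}|\theta_j|$, so a suitable $u_i$ exists. Columns with $\theta_j=0$ are treated symmetrically. The last assertion follows from (2). ∎

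The potentials can be confined to a grid whose size is independent of $n$ and $p$. For an integer $g\ge1$, let $\mathcal G=\{0,1/g,2/g,\dots,2g^2\}$.

**Lemma 4.2 (Finite potentials).** Suppose $\|\theta\|^2+\|\alpha\|^2\le1$. For every $A$ in the boxes, some potential table $A''$ with all potentials in $\mathcal G$ satisfies

$$
\|(A''-A)\theta\|\le3\|H\|_F/g,\qquad\|(A''-A)^\top\alpha\|\le3\|H\|_F/g .
$$

*Proof.* Start from Theorem 4.1. Place mass $\alpha_i^2$ at $u_i$ and mass $\theta_j^2$ at $v_j$. The quantiles of this measure at the positive multiples of $g^{-2}$ form a set $Q$ of at most $g^2$ points. Each component of $\mathbb R\setminus Q$ has mass at most $g^{-2}$.

Let $\varphi(x)\in[0,2g^2]$ be the length of $(Q+[-1,1])\cap(-\infty,x]$, and apply $\varphi$ to every potential. Suppose the closed segment between $u$ and $v$ meets $Q$. If $|u-v|\le1$, then $\varphi(u)-\varphi(v)=u-v$. Otherwise the two differences have the same sign and magnitude at least one. In either case the clipped difference is unchanged.

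Entry $(i,j)$ can therefore change only if $u_i$ and $v_j$ lie in the same component, and it changes by at most $2H_{ij}$. By Cauchy–Schwarz, the inner product of row $i$ with $\theta$ changes by at most $2\|H_{i\cdot}\|/g$. Rounding all potentials down to $\mathcal G$ adds at most $\|H_{i\cdot}\|/g$. Sum the squares over rows, and argue in the same way for columns. ∎

## 5 Computable Row and Column Summaries

### 5.1 States and Their Interaction

A *row state* $\sigma_i$ consists of an option $o_i$, a sign $s_i$, a potential $u_i\in\mathcal G$ and a fitted value $a_i\in\{l\rho_i/g:l\in\mathbb Z,\ |l|\le g\}$. To each state we attach a rational $\alpha_i$ with $|\alpha_i+f_i'(a_i)|\le\rho_i/g$, where $f_i$ is the loss of option $o_i$.

A *column state* $\tau_j$ consists of a sign $t_j$, a potential $v_j\in\mathcal G$ and a coefficient $\theta_j\in\{l\rho'_j/g:l\in\mathbb Z,\ |l|\le g\}$.

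Each row or column has $O(qg^4)$ states. Assignments $\sigma,\tau$ define a table $A(\sigma,\tau)$ through (4). It is legal whenever $\sigma$ meets the budget.

We next factor the clipping function. For $u,v\in\mathcal G$,

$$
\operatorname{clip}(u-v)=-1+\frac1g\sum_{l=0}^{2g-1}\mathbf 1\{gv+l<gu+g\}.
$$

Put $d=\lceil\log_2(4g^3)\rceil+1$, and index coordinates by the dyadic subintervals of $\{0,\dots,2^{d-1}-1\}$. Every integer in this range lies in $d$ such intervals, and every initial segment is a disjoint union of at most $d$ of them.

Let $\phi_0(u)$ indicate the intervals in this decomposition of $\{0,\dots,gu+g-1\}$. Let $\psi_0(v)$ be $1/g$ times the sum over $l$ of the vectors indicating the intervals that contain $gv+l$. Then

$$
\operatorname{clip}(u-v)=-1+\phi_0(u)^\top\psi_0(v),\qquad\|\phi_0(u)\|^2\le d,\qquad\|\psi_0(v)\|^2\le4d .
$$

Put $\Gamma=4d+2$ and

$$
\phi_i=(1,-s_i,s_i\phi_0(u_i)),\qquad\psi_j=(1,t_j,t_j\psi_0(v_j)),\qquad\Lambda^o_{ij}=\operatorname{diag}(C^o_{ij},H^o_{ij},\dots,H^o_{ij}).
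$$

Then $A(\sigma,\tau)_{ij}=\phi_i^\top\Lambda^{o_i}_{ij}\psi_j$, and both $\|\phi_i\|^2$ and $\|\psi_j\|^2$ are at most $\Gamma$.

The *summaries* of a row state and a column state are the block vectors

$$
m_i(\sigma_i)=(\alpha_i\Lambda^{o_i}_{ij}\phi_i)_j,\qquad m'_j(\tau_j)=(\theta_j\Lambda^o_{ij}\psi_j)_{i,o}.
$$

They satisfy

$$
\|m_i\|^2\le\Gamma\rho_i^2\alpha_i^2,\qquad\|m'_j\|^2\le\Gamma\rho_j'^2\theta_j^2. \tag{5}
$$

Write $m(\sigma)=\sum_im_i(\sigma_i)$ and $m'(\tau)=\sum_jm'_j(\tau_j)$. Define linear maps on block vectors by $(T_\tau\mu)_j=\psi_j^\top\mu_j$ and $(T'_\sigma\nu)_i=\phi_i^\top\nu_{i,o_i}$. Both have operator norm at most $\sqrt\Gamma$, and

$$
A(\sigma,\tau)^\top\alpha=T_\tau\, m(\sigma),\qquad A(\sigma,\tau)\,\theta=T'_\sigma\, m'(\tau). \tag{6}
$$

For fixed $\nu$, coordinate $i$ of $T'_\sigma\nu$ depends only on $\sigma_i$. The analogous statement holds for columns. Once the two total summaries have been guessed, rows and columns can thus be solved separately.

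### 5.2 Guessing and Realizing a Summary

The next two lemmas are stated for rows. They apply to columns with $\theta$ in place of $\alpha$ and with zero costs.

**Lemma 5.1 (Small samples).** Given a rational $\delta^2>0$, one can compute in polynomial time weights $\pi_i\in(0,1]$ and a list of $O(n^2)$ sets of rows, each of size at most $2\Gamma K/\delta^2+2$. For every assignment $\sigma$ with $\|\alpha\|\le2$, some listed set $I$ satisfies

$$
\Big\|m(\sigma)-\sum_{i\in I}\frac{m_i(\sigma_i)}{\pi_i}\Big\|\le4\delta,\qquad\sum_{i\notin I}\|m_i(\sigma_i)\|^2\le4\delta^2 .
$$

*Proof.* Take a prime $P\in(n,2n]$ and put $\pi_i=\min\{1,\lceil P\Gamma\rho_i^2/\delta^2\rceil/P\}$. For $b_0,b_1$ independent and uniform modulo $P$, let

$$
I=\{i:(b_0+b_1i)\bmod P<P\pi_i\}.
$$

The events $i\in I$ are pairwise independent with probabilities $\pi_i$, and $\mathbb E|I|\le\Gamma K/\delta^2+1$.

If $\pi_i<1$, then (5) gives $\|m_i\|^2\le\delta^2\pi_i\alpha_i^2$. This proves the second inequality for every $I$. It also bounds the mean squared error in the first:

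$$
\sum_i(1/\pi_i-1)\|m_i\|^2\le4\delta^2 .
$$

By Markov's inequality, the first inequality fails with probability at most $1/4$, and the size bound fails with probability at most $1/2$. List the sets of admissible size over all $P^2$ seeds. ∎

**Lemma 5.2 (Rounding within the budget).** Fix states on a set $I$, a vector $\mu$, nonnegative penalties $e_i(\sigma_i)$ and a number $V$, all rational. Suppose that some assignment extends these states, meets the budget and satisfies

$$
\|m(\sigma)-\mu\|^2+\sum_ie_i(\sigma_i)+2\sum_{i\notin I}\|m_i(\sigma_i)\|^2\le V. \tag{7}
$$

Then one can find in polynomial time an assignment $\tilde\sigma$ that meets the budget and satisfies

$$
\|m(\tilde\sigma)-\mu\|\le3\sqrt V,\qquad\sum_ie_i(\tilde\sigma_i)\le2V .
$$

*Proof.* For $i\notin I$, discard every state with $e_i+2\|m_i\|^2>V$. The assignment in (7) survives. Allow each row outside $I$ a probability distribution on its remaining states, and write $\bar m_i=\mathbb E\,m_i$. Subject to the budget on expected cost, minimize

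$$
\Phi=\Big\|\sum_i\bar m_i-\mu\Big\|^2+\sum_i\mathbb E\,e_i+2\sum_{i\notin I}\mathbb E\|m_i\|^2 .
$$

This is a rational convex quadratic program, so it is solvable exactly in polynomial time (Kozlov et al., 1980). Its value is at most $V$.

Put $\Phi_0=\Phi-2\sum_{i\notin I}\|\bar m_i\|^2\le\Phi$. This function is concave along any line that changes only two rows, because $\|w+w'\|^2\le2\|w\|^2+2\|w'\|^2$.

While two rows have nondegenerate distributions, choose two supported states in each. Transfers of mass within these pairs form a plane, so some nonzero direction preserves the expected cost. Move along it to the endpoint of the feasible segment with smaller $\Phi_0$. This removes a state from the support and does not increase $\Phi_0$.

Eventually at most one row is fractional. Since $\mathbb E\|m_i\|^2\ge\|\bar m_i\|^2$,

$$
\Big\|\sum_i\bar m_i-\mu\Big\|^2+\sum_i\mathbb E\,e_i\le\Phi_0\le V .
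$$

Give the last fractional row its cheapest supported state. The cost does not increase. By the initial discarding step, the penalty increases by at most $V$ and the total summary moves by at most $\sqrt{2V}$. ∎

## 6 Global Search and Complexity

Set

$$
g=\lceil(444K/\varepsilon_0)^2\rceil,\qquad\delta=\frac{\varepsilon_0}{74\sqrt\Gamma}.
$$

Then $\Gamma\le12\log_2g+18\le g$, and consequently $6K/g\le\delta\le1$. Only the rational number $\delta^2$ enters the computation.

**Algorithm.**

1. Enumerate the sets $I$ of rows and $J$ of columns from Lemma 5.1, with weights $\pi_i$ and $\pi'_j$. Enumerate all states on these sets.
2. For each choice, form $\mu=\sum_{i\in I}m_i/\pi_i$ and $\nu=\sum_{j\in J}m'_j/\pi'_j$. Define penalties
$$
e_i(\sigma_i)=\frac{(a_i-(T'_\sigma\nu)_i)^2}{\Gamma},\qquad e'_j(\tau_j)=\frac{(\theta_j-(T_\tau\mu)_j)^2}{\Gamma}.
$$
3. Apply Lemma 5.2 with $V=49\delta^2$, to the rows with target $\mu$ and to the columns with target $\nu$. Skip this choice if either convex program is infeasible or has value above $V$.
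4. Otherwise add $A(\tilde\sigma,\tilde\tau)$ to $\mathcal L$, after removing the test rows and undoing the scaling.

*Proof of Theorem 3.1.* Every listed table is legal. Fix a legal table $A^*$, and let $(\theta^*,a^*,\alpha^*)$ solve (2) for it.

**A nearly consistent assignment exists.** By (2) and (3), $|a_i^*|\le\rho_i$ and $|\theta_j^*|\le\rho'_j$. Keep the options of $A^*$, take signs and potentials from Lemma 4.2, and round $a^*$ and $\theta^*$ to their grids. This gives assignments $\sigma,\tau$ with

$$
\|a-a^*\|\le\sqrt K/g,\qquad\|\theta-\theta^*\|\le\sqrt K/g,\qquad\|\alpha-\alpha^*\|\le2\sqrt K/g .
$$

In particular $\|\alpha\|\le2$ and $\|\theta\|\le2$. For $A=A(\sigma,\tau)$, Lemma 4.2 and $\|A\|_{\rm op}\le\sqrt K$ give

$$
\|A\theta-a\|\le5K/g\le\delta,\qquad\|A^\top\alpha-\theta\|\le6K/g\le\delta. \tag{8}
$$

**One guess succeeds.** Consider the iteration that uses the sets supplied by Lemma 5.1 for $\sigma$ and $\tau$, with the corresponding states. There $\|m(\sigma)-\mu\|\le4\delta$ and $\|m'(\tau)-\nu\|\le4\delta$. By (6) and (8),

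$$
\sum_ie_i(\sigma_i)\le\frac{(\delta+4\sqrt\Gamma\,\delta)^2}{\Gamma}\le25\delta^2,
$$

and likewise for the columns. Thus (7) holds on both sides with $V=(16+25+8)\delta^2$. Lemma 5.2 returns $\tilde\sigma$ and $\tilde\tau$, each with summary error at most $21\delta$ and total penalty at most $(10\delta)^2$.

**The output has the right predictions.** Put $\tilde A=A(\tilde\sigma,\tilde\tau)$. By (6),

$$
\|\tilde A\tilde\theta-\tilde a\|\le\|T'_{\tilde\sigma}(m'(\tilde\tau)-\nu)\|+\|T'_{\tilde\sigma}\nu-\tilde a\|\le31\sqrt\Gamma\,\delta .
$$

The same bound holds for $\|\tilde A^\top\tilde\alpha-\tilde\theta\|$. Replacing $\tilde\alpha$ by the exact vector $-\nabla f(\tilde a)$ adds at most $K/g\le\delta$. Lemma 3.4 now gives $\|\theta_{\tilde A}-\tilde\theta\|\le48\sqrt\Gamma\,\delta$.

For an appended test row, the first coordinate of its block in $m'(\tau)$ is the corresponding entry of $Z\theta$. Hence

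$$
\|Z(\tilde\theta-\theta)\|\le\|m'(\tilde\tau)-m'(\tau)\|\le25\delta .
$$

Combining these bounds with $\|Z\|_{\rm op}\le1$ and $\|\theta-\theta^*\|\le\delta$ yields

$$
\|Z(\theta_{\tilde A}-\theta^*)\|\le48\sqrt\Gamma\,\delta+26\delta\le\varepsilon_0 .
$$

**Running time.** We have $g=N^{O(1)}$ and $\Gamma=O(\log N)$. Each sampled set has $O(\Gamma^2K/\varepsilon_0^2)=O(N\log^2N)$ elements, and each element has $N^{O(1)}$ states. There are therefore $\exp(O(N\log^3N))\,n^2p^2$ iterations. Each takes time polynomial in $\mathsf s$ and $N$. ∎

**Precision attainable in polynomial time.** Take ridge regression with $q=\lambda=1$ and boxes in the unit ball. Choosing $N$ of order $\log\mathsf s/(\log\log\mathsf s)^3$ gives error $(\log\mathsf s)^{-1/2+o(1)}$ in polynomial time. Under ETH, error $(\log\mathsf s)^{-1/2-\zeta}$ is impossible in polynomial time. Indeed, padding with zero columns would then solve every instance in time $\exp(O(\varepsilon^{-2/(1+2\zeta)}))\,\mathrm{poly}(\mathsf s)$, contrary to Theorem 3.3.

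## 7 Related Work and Scope

The table compares the closest guarantees.

| Work | Setting | Guarantee |
|---|---|---|
| Hanada et al. (2018) | Penalized linear models, interval features | Outer prediction bounds |
| Karlaš et al. (2020) | Nearest neighbors, finitely many completions | Exact certain predictions |
| Meyer et al. (2023) | Least squares, uncertain labels | Exact prediction range |
| Zhu et al. (2024) | Ridge, uncertain features and labels | Zonotope containing all retrained models |
| Li (2026) | Ridge, interval features | Two-sided bounds on training regret, by search exponential in a retained rank |
| This paper | Smooth convex losses or hinge loss, interval features, edit budgets | Prediction range within $\varepsilon$ with a witness, in polynomial time for fixed $N$ |

Černý et al. (2013) prove hardness results for unregularized interval least squares. Sosnin et al. (2024) give outer bounds for poisoned gradient training, and Biggio et al. (2012) search locally for attacks.

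Lemma 3.4 extends the contraction in Li's residual-energy analysis by a standard monotonicity argument. Theorem 4.1 adapts the freezing step of Li's row-face theorem. Potentials for convex-cost flows are classical (Rockafellar, 1984), and row and column signs describe the extreme matrices of square interval systems (Rohn, 1989).

The search follows the exhaustive sampling method for dense problems (Arora et al., 1999), with length-squared probabilities (Frieze et al., 2004) and standard pairwise independence. The dyadic factorization is the Rademacher–Menshov device. Lemma 5.2 is a form of pipage rounding (Ageev and Sviridenko, 2004). The encoding of cuts by a signed incidence matrix follows Alon and Naor (2006).

The error is additive, and the guarantees concern the exact minimizer of (1). The constants are far too large for direct use, and we report no experiments. The matching lower bound is proved for ridge regression. We do not claim that the exponents in Appendix A are optimal.

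## Impact Statement

These results determine the worst-case cost of tight prediction certificates under stated feature intervals. A certificate is only as reliable as those intervals. Its witness table is also a near-optimal poisoning attack, although the present algorithm is theoretical.

## A Nonsmooth Losses and Large Features

### A.1 The hinge loss

Replace the hinge loss $\ell$ by its Moreau envelope

$$
\ell^\beta(a)=\min_b\ \ell(b)+\tfrac\beta2(a-b)^2 .
$$

This loss meets the assumptions of Section 2, and $0\le\ell-\ell^\beta\le1/(2\beta)$. For a fixed table, adding the strong convexity inequalities at the two minimizers gives

$$
\lambda\|\theta_X-\theta_X^\beta\|^2\le\frac1{2\beta}.
$$

With $\beta=8/(\lambda\varepsilon^2)$, every model moves by at most $\varepsilon/4$. A list at precision $\varepsilon/2$ for $\ell^\beta$ therefore has precision $\varepsilon$ for $\ell$. Its parameter is $N=O(\mathcal E\lambda^{-3}\varepsilon^{-4})$.

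### A.2 Removing the scale of the midpoints

Consider ridge regression with one option per row and $|y_i|\le1$. In this subsection $A=X/\sqrt{n\lambda}$, with midpoint matrix $C$ and half-width matrix $H$. Put

$$
h=\|H\|_F,\qquad d_{\rm eff}=\operatorname{tr}\big[C^\top C(I+C^\top C)^{-1}\big].
$$

**Proposition A.1 (Scale-independent exponent).** The list of Theorem 3.1 can be computed in time $\exp(\mathrm{poly}(d_{\rm eff},h,1/\lambda,1/\varepsilon))\,\mathrm{poly}(\mathsf s)$.

*Proof.* Define

$$
S_A=\begin{pmatrix}I&-A^\top\\A&I\end{pmatrix}.
$$

Then $\sqrt\lambda\,\theta_X$ is the first block of $S_A^{-1}(0,y/\sqrt n)$. Since $S_A-I$ is skew-symmetric, $\|S_A^{-1}\|_{\rm op}\le1$.

Obtain $C'$ from $C$ by capping its singular values at $B=16(1+h)^2/(\varepsilon\sqrt\lambda)$. In singular coordinates, $S_C^{-1}$ and $S_{C'}^{-1}$ differ only on blocks where both have norm at most $1/B$. For $|\Delta_{ij}|\le H_{ij}$ and $E=S_\Delta-I$, the resolvent identity gives

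$$
S_{C+\Delta}^{-1}-S_{C'+\Delta}^{-1}=(I-S_{C+\Delta}^{-1}E)\,(S_C^{-1}-S_{C'}^{-1})\,(I-ES_{C'+\Delta}^{-1}).
$$

The right side has norm at most $2(1+h)^2/B$. Thus capping moves each retrained model by at most $\varepsilon/8$.

In polynomial time, compute new midpoints that are rational in the original units and whose normalization is within $\varepsilon\sqrt\lambda/8$ of $C'$ in Frobenius norm. Because $\|S_A^{-1}-S_{A'}^{-1}\|_{\rm op}\le\|A-A'\|_{\rm op}$, this moves each model by at most another $\varepsilon/8$.

The inequality $\min\{x^2,B^2\}\le(1+B^2)x^2/(1+x^2)$ gives $\|C'\|_F^2\le(1+B^2)d_{\rm eff}$. The new instance therefore has row energy polynomial in the stated parameters. Apply Theorem 3.1 to it at precision $\varepsilon/2$, and add each listed deviation $\Delta$ to the original midpoints. The total error is at most $\varepsilon/4+\varepsilon/2+\varepsilon/4$. ∎

## B Proof of the Optimal Exponent

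We use two published facts.

1. There are a constant $\gamma\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $k$ clauses to loopless multigraphs with $m\le k(\log k)^{O(1)}$ edges, such that estimating the maximum cut within $\gamma m$ decides satisfiability. This combines the quasilinear PCP (Ben-Sasson and Sudan, 2008; Dinur, 2007) with the linear-size reductions of Papadimitriou and Yannakakis (1991).
2. Under ETH, satisfiability of such formulas cannot be decided in time $2^{o(k)}$ (Impagliazzo et al., 2001).

**The table.** Fix a rational $\rho>0$ with $732\rho^2\le\gamma$. Take such a multigraph and remove its isolated vertices. Let $n$ be the power of $16$ with $8m\le n<128m$, and let $\lambda$ be either $1$ or $n^{-1/2}$.

For each vertex $v$, choose a power of two $d_v$ with $\deg v\le d_v^2<4\deg v$. Then $\sum_vd_v^2\le n$. Let $G$ be the signed edge–vertex incidence matrix with column $v$ divided by $2d_v$. Its rows have squared norm at most $\frac12$, and

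$$
\|Gw\|^2\le\sum_v\frac{2\deg v}{4d_v^2}\,w_v^2\le\|w\|^2 .
$$

There is one column per vertex and one target column, selected by $z$. The rows are of two kinds.

- There are $n-m$ source rows with label $1$ and target entry $0$. The entry in column $v$ is uncertain, with magnitude at most $\rho d_v\sqrt{\lambda/n}$.
- Each edge $e$ has a row with label $0$ and fixed vertex entries $\rho G_{ev}$. Its target entry is uncertain, with magnitude at most $\rho\sqrt\lambda$.

All data are rational and all boxes lie in the unit ball.

**The retrained prediction.** Put $b=y/\sqrt n$ and $\tau=\rho/\sqrt{n\lambda}\le\rho$. A completion has the form

$$
A=\frac X{\sqrt{n\lambda}}=\begin{pmatrix}W&0\\\tau G&u\end{pmatrix},\qquad\|W\|_F\le\rho,\quad\|u\|\le\rho .
$$

Write $A^\top b=(r,0)$ and $\sqrt\lambda\,\theta_X=(w,t)=(I+A^\top A)^{-1}(r,0)$. Then $\|w\|\le\|r\|\le\rho$. The normal equations read

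$$
w=r-W^\top Ww-\tau G^\top(\tau Gw+ut),\qquad(1+\|u\|^2)\,t=-\tau u^\top Gw .
$$

The second gives $|t|\le\tau\rho^2$. The first then gives $\|w-r\|\le3\rho^3$. Substituting back,

$$
|t+\tau u^\top Gr|\le4\tau\rho^4 .
$$

The vectors $u$ and $r$ range independently over the boxes $|u_e|\le\rho/\sqrt n$ and $|r_v|\le(n-m)\rho d_v/n^{3/2}$. Therefore

$$
\max_{u,r}\,(-u^\top Gr)=\rho^2\,\frac{n-m}{n^2}\max_{\|x\|_\infty\le1}\sum_{\text{edges }vv'}\frac{|x_v-x_{v'}|}2=\rho^2\,\frac{n-m}{n^2}\,\mathrm{MaxCut},
$$

since a convex function on a cube is maximized at a vertex. It follows that

$$
\left|\frac{\lambda\sqrt n}{\rho^3}\,\Pi^*-\frac{n-m}{n^2}\,\mathrm{MaxCut}\right|\le4\rho^2 .
$$

**The exponent.** Set $\varepsilon=\rho^5/(\lambda\sqrt n)$. An estimate of $\Pi^*$ within $\varepsilon$ determines the maximum cut within

$$
\frac{5\rho^2n^2}{n-m}\le732\rho^2m\le\gamma m,
$$

and so decides satisfiability. Here $(\lambda\varepsilon)^{-2}=n/\rho^{10}\le k(\log k)^{O(1)}$. The running time in part 1 of Theorem 3.3 would be $2^{o(k)}$, and that in part 2 would be polynomial in $k$.

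The choice $\lambda=1$ proves both parts at fixed penalty. The choice $\lambda=n^{-1/2}$ gives $\varepsilon=\rho^5$ and proves both at fixed precision. ∎
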